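# On the Limits of Query-to-Sample Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

A query-to-sample reduction lets a verifier that holds only random examples of $f:\{0,1\}^n\to\{0,1\}$ run a membership-query algorithm with the help of an untrusted prover. Gur et al. (STOC 2024) use such a reduction for non-adaptive algorithms whose queries are individually uniform, and ask whether it extends to adaptive queries. We show that the extension has exponential cost.

- For infinitely many $n$, we give an explicit class that is testable with $O(n)$ adaptive queries, each uniform on every input. Any statistically sound interactive proof that $f$ is in the class, or that $f$ is far from it, with $s$ examples and $c$ prover bits, has $cs^7=\Omega(2^n/n^3)$. The bound is unconditional. It allows private coins, any number of rounds, and an unbounded honest prover.
- We obtain a corresponding separation for PAC-verifiers with black-box access to the hypothesis class. We give a family of classes that are agnostically learnable within a factor $O(n)$ using $O(n)$ such queries. Any verifier for this family that uses random examples either obeys the same bound or evaluates a constant fraction of the hypotheses.

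We also give a reduction for adaptive algorithms, with no guarantee on running time, whose cost depends on how well a stateful oracle can steer the queries. It follows that the worst-case cost, in examples and prover bits, of simulating $q$ individually uniform queries is $2^{\Theta(q)}$.

## 1 Introduction

Can an untrusted party serve as a membership oracle? Many learning algorithms need to choose the points at which they see the target function, while someone checking their output may hold only a few random examples. Bridging this gap is a central goal of *PAC-verification*, introduced by Goldwasser, Rothblum, Shafer and Yehudayoff [GRSY21].

Call a query algorithm *smooth* if, for every input $f$ and every $j$, its $j$-th query is uniformly distributed. A smooth, non-adaptive algorithm with $q$ queries can be delegated as follows. The verifier places one of its examples in a random slot, draws the other queries from the appropriate conditional distribution, and asks the prover for all the labels. A lie is caught with probability at least $1/q$, so $O(q)$ examples and $O(q^2)$ prover bits suffice.

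This hiding idea appears in [GRSY21] and in the sample-based proofs of proximity of Goldberg and Rothblum [GR22]. Gur, Jahanara, Khodabandeh, Rajgopal, Salamatian and Shinkar [GJK+24, Theorem 3.2] made it a general transformation. That transformation and a variant of it underlie their protocols for heavy Fourier characters, juntas and $\mathsf{AC}^0[2]$. They ask how far it reaches, and specifically whether it can handle adaptive queries [GJK+24, Section 1.4 and Appendix A].

There is reason to hope that it can. Changing $f$ on an $o(1/q)$ fraction of the domain barely affects a smooth algorithm, adaptive or not, and $O(q)$ examples detect any larger change. We show that this is not enough: for some smooth algorithms, no protocol of any form can replace the queries by examples at subexponential cost.

### 1.1 Our Results

An *$(s,c)$-verifier* uses $s$ uniformly random examples and receives at most $c$ bits from the prover. Its coins are private. Its running time, its own messages and the number of rounds are unrestricted. As in [GJK+24], soundness must hold against unbounded provers.

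#### 1.1.1 Certifying the Distance to a Class

The junta protocol of [GJK+24] certifies the distance from $f$ to a class by applying the reduction to a tester. Our main result shows that this step fails for adaptive testers.

**Theorem 1.1** (see Theorem 4.1 for a formal statement). *For infinitely many $n$ there is an explicit class $\mathcal H$ of $n$-variate Boolean functions with the following properties.*

1. *A smooth tester with $O(n)$ adaptive queries distinguishes members of $\mathcal H$ from functions that are $1/20$-far from $\mathcal H$.*
2. *Every $(s,c)$-verifier for this promise problem, or for its complement, has $cs^7=\Omega(2^n/n^3)$.*

Thus a verifier with $\mathrm{poly}(n)$ examples must receive $2^n/\mathrm{poly}(n)$ bits. This is optimal up to the polynomial factor, because the prover can send the whole truth table, which the verifier checks with $O(1)$ examples.

#### 1.1.2 PAC-Verification

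A lower bound for PAC-verification must also charge for access to the hypothesis class $\mathcal C$. Otherwise the verifier can have the prover label $O(\log|\mathcal C|/\varepsilon^2)$ random points, with its own examples hidden among them, and then search all of $\mathcal C$ [GRSY21]. We charge for *evaluations*, each of which returns the value of one hypothesis at one point. The reduction of [GJK+24] works in this black-box model, since it never looks inside the class.

**Theorem 1.2** (see Theorem 5.1 for a formal statement). *For infinitely many $n$ there is a family of classes $\mathcal C$, each of size $2^{\Theta(n)}$, with the following properties.*

1. *One smooth algorithm with $O(n)$ adaptive queries, and no prover, properly learns every class in the family to error $O(n)\cdot\mathsf{dist}(f,\mathcal C)$.*
2. *Every black-box $(s,c)$-verifier for the family, with any multiplicative factor and any constant additive error below $1/2$, either makes $\Omega(|\mathcal C|)$ evaluations or has $cs^7=\Omega(2^n/n^3)$.*

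The formal statement also gives a separation with multiplicative factor $1$, at additive error $1/2-\Theta(1/n)$.

#### 1.1.3 A Reduction for Adaptive Queries

Smoothness concerns a fixed function, whereas a prover can choose each answer after seeing the earlier queries. Define the *steering number* $B$ of an algorithm as $2^n$ times the largest probability with which such a stateful oracle can make it query a specified point.

**Theorem 1.3** (see Theorem 6.1 for a formal statement). *Every $q$-query algorithm with steering number $B$ can be simulated, with any constant soundness error, by a verifier that uses $O(B)$ examples and $O(qB)$ prover bits. This verifier need not be computationally efficient.*

A smooth non-adaptive algorithm has $B\le q$, which recovers the known bounds. Every smooth algorithm has $B\le q2^q$. Together with Theorem 1.1, this shows that the worst-case cost $s+c$ of simulating a smooth $q$-query algorithm is $2^{\Theta(q)}$.

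### 1.2 Technical Overview

We outline the proof of Theorem 1.1.

**The class.** The truth table of $f$ lists the switch settings of a butterfly network, together with a label for each input wire and each output wire. It belongs to $\mathcal H$ if the network carries the input labels to the output labels. The tester follows one random wire. Any setting of the switches defines a permutation, so the tester's position is uniform in every layer.

**The cheating prover.** Suppose first that the verifier has a single example, at a point $x$. The cheating prover holds $f$ and imitates the honest prover for an imaginary input $g$, which it samples gradually. It tracks the posterior distribution of $x$. When a point reaches posterior probability $\theta$, the prover fixes $g$ there, coupling that value with $f$ as closely as it can. Since $g$ has exactly the right distribution, the imitation fails only if $f(x)\ne g(x)$.

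A single message could make a point very likely, and then one disagreement would be fatal. The prover therefore subdivides each message into small steps, so that every point is fixed when its posterior is *exactly* $\theta$. The failure probability is then $\theta$ times the expected number of disagreements.

**Counting disagreements.** About $1/\theta$ points get fixed. Given the randomness of the small steps, this set is determined by the prover's $c$ bits. A set chosen independently of a random network is very unlikely to contain both ends of many paths, and this survives a union bound over $2^c$ sets. For suitable $\theta$, the fixed values therefore have nearly full entropy, and only a small fraction of them disagree.

**Many examples.** Fixing the first $O(\log s)$ layers splits the network into $\Theta(s^2)$ independent pieces. With high constant probability, no piece receives two examples. A hybrid argument over the pieces reduces to the one-example case.

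### 1.3 Related Work

The closest lower bounds are those of Goldberg and Rothblum [GR22]. They show that equality testing is hard for sample-based proofs that are non-interactive or public-coin. Equality is easy with private coins, which the hiding technique uses and which we allow. Lower bounds for query-based proofs of proximity, such as [KR15, GuR17], cannot give Theorem 1.1, since $\mathcal H$ has a fast tester. The sample lower bounds in [GRSY21, MS23, CMP26] concern an unknown distribution. In our setting the distribution is uniform and known, and few examples suffice when communication is free.

Feldman [Fel09] separated membership queries from random examples in agnostic learning, without a prover and under a cryptographic assumption. We borrow his idea of hiding the name of a hypothesis where queries can read it. Section 5 also uses the argument, familiar from Fortnow and Sipser [FS88], of altering a part of an oracle that the verifier rarely reads. Chen, Kalai and Xi [CKX26] give proof systems for robust adaptive oracle computations, but their verifier can query the oracle itself.

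Several standard tools enter our proof. Coupling bits one at a time and applying Pinsker's inequality is Marton's method [Mar86]. Maintaining a set of inputs consistent with a transcript is common in lifting theorems [GPW17]. The walk in Section 3.1 is a form of dependent rounding [Sri01]. Lemma 4.3 is a discrete case of Liggett's inequality for symmetric exclusion [Lig85]. Section 6 combines the hiding idea with a Doob transform.

### 1.4 Future Directions

- We do not expect the exponent $7$ to be optimal. Is there a smooth $\mathrm{poly}(n)$-query tester whose property requires $cs\ge 2^{n-o(n)}$?
- Our learner is far from optimal on very noisy inputs. Does Theorem 1.2 hold for classes that a smooth algorithm learns to every constant additive error?

## 2 Preliminaries

Let $X$ be a finite domain. We write $\mathsf{dist}(f,g)=\Pr_{x\sim X}[f(x)\neq g(x)]$ and $\mathsf{dist}(f,\mathcal C)=\min_{h\in\mathcal C}\mathsf{dist}(f,h)$. The uniform distribution on $\{0,1\}^X$ is $\mathcal U$. All probability spaces and message sets are finite.

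We use Pinsker's inequality in the following form.

**Fact 2.1.** *If a bit equals $1$ with probability $p$, and $Q$ denotes the probability of its realised value, then $\mathbf E[\ln(2Q)]\ge 2(p-\tfrac12)^2$.*

### 2.1 Verifiers with Random Examples

For $s,c\ge1$, an $(s,c)$-verifier $V$ draws private coins and $s$ independent examples $(x,f(x))$ with $x\sim X$. There follow $c$ rounds, each consisting of an arbitrary message from $V$ and one bit from the prover. Messages from $V$ may be empty. This format therefore covers every protocol in which the transcript determines who speaks next and the prover sends at most $c$ bits.

Let $\mathsf{val}_V(f)$ be the maximum acceptance probability over all provers. It is attained by a deterministic prover $P_f$. For a distribution $\mathcal D$, put $\mathsf{val}_V(\mathcal D)=\mathbf E_{f\sim\mathcal D}[\mathsf{val}_V(f)]$. A verifier for a promise problem has value at least $2/3$ on yes-instances and at most $1/3$ on no-instances.

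### 2.2 Agnostic Learning and PAC-Verification

A hypothesis $h$ is *$(\alpha,\varepsilon)$-good* if $\mathsf{dist}(f,h)\le\alpha\cdot\mathsf{dist}(f,\mathcal C)+\varepsilon$. An *$(\alpha,\varepsilon)$-learner* outputs a good hypothesis with probability at least $9/10$, for every $f$.

An *$(\alpha,\varepsilon)$-PAC-verifier* outputs a hypothesis or rejects. For every $f$ it must satisfy two conditions.

- **Completeness:** some prover makes it output a good hypothesis with probability at least $9/10$.
- **Soundness:** every prover makes it output a hypothesis that is not good with probability at most $1/10$.

## 3 A General Lower Bound for One Example

For $\kappa\in(0,1]$, a *$\kappa$-verifier* receives one random example with probability $\kappa$, and no example otherwise. We show that such a verifier cannot separate two distributions that have high entropy on all small sets.

**Definition 3.1** (Spread distribution). For a distribution $\mathcal D$ on $\{0,1\}^X$ and $S\subseteq X$, let
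$$\Lambda^{\mathcal D}_S(f)=2^{|S|}\Pr_{f'\sim\mathcal D}\big[f'|_S=f|_S\big].$$
For $1\le M\le|X|$ and $w\ge1$, we call $\mathcal D$ *$(M,w)$-spread* if every $S\subseteq X$ satisfies
$$\mathbf E_{f\sim\mathcal D}\big[\Lambda^{\mathcal D}_S(f)^{1/w}\big]\le \exp(|S|^2/M).$$

The distribution $\mathcal U$ is spread for all such $M$ and $w$, since $\Lambda_S^{\mathcal U}\equiv1$.

**Theorem 3.2.** *Let $\mathcal D_0,\mathcal D_1$ be $(M,w)$-spread, and let $V$ be a $\kappa$-verifier that receives $c\ge1$ prover bits. Then*
$$|\mathsf{val}_V(\mathcal D_1)-\mathsf{val}_V(\mathcal D_0)|\le 6\left(\frac{w^2\kappa^3c}{M}\right)^{1/4}.$$

The left side is at most $\kappa$, so we may assume $c<M$. By symmetry it suffices to bound $\mathsf{val}_V(\mathcal D_1)-\mathsf{val}_V(\mathcal D_0)$. Set
$$\theta=\sqrt{\kappa/(cM)}.$$
Since $1\le c<M\le|X|$, we have $\kappa/|X|<\theta<1$.

### 3.1 Subdividing the Verifier's Messages

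Write the verifier's private state as $\omega=(\xi,x,y)$, where $\xi$ denotes its coins and $(x,y)$ its example. When there is no example, let $x=*$ and let $y$ be an unused uniform bit.

In the *reference experiment*, $y$ is always an independent uniform bit. Let $\mu$ be the resulting law of $\omega$. The true law on input $f$ has density
$$\rho_f(\omega)=\begin{cases}1&x=*,\\ 2\cdot\mathbf 1[y=f(x)]&x\in X\end{cases}$$
with respect to $\mu$. Let $\mathsf{acc}$ be the indicator of acceptance. For every $f$ and every prover,
$$\Pr[V\text{ accepts on }f]=\mathbf E[\mathsf{acc}\cdot\rho_f(\omega)],\tag{1}$$
where the expectation is in the reference experiment. We work in that experiment for the rest of the section.

For a partial transcript $\tau$, let $\mu_\tau$ be $\mu$ conditioned on $\omega$ producing the verifier's messages in $\tau$, in response to the prover's bits in $\tau$. This is the posterior of $\omega$ given everything the prover knows, and it does not depend on the input.

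A prover bit leaves this posterior unchanged. A verifier message splits it as $\mu_\tau=\sum_m\lambda_m\mu_{\tau m}$, where $\lambda$ is the law of the next message $m$. For the analysis only, we append a last verifier message that announces $\omega$.

We generate each message by a random walk on $\lambda$. During the walk, the *belief* is $\nu=\sum_m\lambda_m\mu_{\tau m}$, and the *weight* of a point $v\in X$ is $\nu(x=v)$. We maintain a set of *exposed* points, empty at the start of the protocol, such that every unexposed point has weight strictly below $\theta$. This holds initially because $\kappa/|X|<\theta$.

**The walk.** While $\lambda$ is not a point mass, do the following.

1. Let $m,m'$ be the first two messages in its support, and let $\delta_m,\delta_{m'}$ be the point masses on them. Consider the values $t$ for which $\lambda+t(\delta_m-\delta_{m'})$ is a distribution giving every unexposed point weight at most $\theta$. They form an interval $[t_-,t_+]$ with $t_-<0<t_+$.
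2. Move to one of the two endpoints, with probabilities that make the mean displacement zero.
3. Expose, in a fixed order, all unexposed points whose weight is now $\theta$.

Each step shrinks the support or exposes a point, so the walk terminates. The vector $\lambda$ is a martingale, so the walk ends at each message with the correct probability.

### 3.2 The Cheating Prover

The following prover is given $f\sim\mathcal D_0$. It maintains a set $F$ of imaginary inputs, initially $\{0,1\}^X$.

**Prover $P^*$.**

1. On receiving a message, sample a path of the walk conditioned on ending at that message. Handle its exposures in order, using Step 2.
2. When the $j$-th point $v_j$ is exposed, compute
$$a_j=\Pr_{f'\sim\mathcal D_0}[f'(v_j)=1\mid f'(v_i)=f(v_i)\ \forall i<j],\qquad b_j=\Pr_{g\sim\mathcal D_1}[g(v_j)=1\mid g\in F].$$
Take a maximal coupling of $\mathrm{Ber}(a_j)$ and $\mathrm{Ber}(b_j)$. Draw its second coordinate $\gamma_j$ conditioned on its first coordinate being $f(v_j)$. Replace $F$ by $\{g\in F:g(v_j)=\gamma_j\}$.
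3. To reply to a transcript $\tau$, draw a bit $\beta$ distributed as $P_g(\tau)$ for $g\sim\mathcal D_1|F$. Send $\beta$, and replace $F$ by $\{g\in F:P_g(\tau)=\beta\}$.

In the analysis we also apply Steps 1 and 2 to the appended message, and finally draw $g\sim\mathcal D_1|F$. Let $S$ be the final set of exposed points.

Given the past, each message has the law of the walk's endpoint. The path in Step 1 therefore has the law of an unconditioned walk. Moreover, Step 2 neither inspects nor affects later steps of that path. We may thus generate the whole experiment forward in time, using fresh randomness for each walk step and handling exposures as they occur.

The *history* records the walk steps, the prover bits, and the pairs $(f(v_j),\gamma_j)$ so far. Let $Z$ be a table, independent of $f$, that contains an independent outcome of the next walk step for every possible sequence of earlier walk steps and prover bits. The set $S$ and the final state $\omega$ are functions of $Z$ and the $c$ prover bits.

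**Claim 3.3.** *Given the history just before $f(v_j)$ is read, $f(v_j)$ has law $\mathrm{Ber}(a_j)$, the bit $\gamma_j$ has law $\mathrm{Ber}(b_j)$, and the two differ with probability $|a_j-b_j|$. Furthermore, $g$ has law $\mathcal D_1$ and is independent of $Z$. It satisfies $g(v_j)=\gamma_j$ for all $j$, and the bits sent are those of $P_g$.*

*Proof.* Given $Z$ and $f$, the probability of a history depends on $f$ only through the values recorded in it. Given $Z$ and the history, $f$ is therefore distributed as $\mathcal D_0$ conditioned on those values. This proves the first assertion, even conditionally on $Z$.

It follows that, for every fixed $Z$, each update partitions $F$ into two parts and keeps a part with its conditional $\mathcal D_1$-probability. Ending with $g\sim\mathcal D_1|F$ thus produces $g\sim\mathcal D_1$. The remaining assertions hold because $g$ lies in the final set $F$. ∎

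**Claim 3.4.** *If $x\ne *$, then $x\in S$. Given the history through the choice of $\gamma_j$, we have $x=v_j$ with probability exactly $\theta$. Consequently,*
$$\mathbf E|S|=\kappa/\theta,\qquad \mathbf E|S|^2\le 2\kappa/\theta^2=2cM.$$

*Proof.* The belief is a martingale with respect to the history, and it ends at the point mass on $\omega$. At every time it therefore equals the conditional law of $\omega$. The point $v_j$ has weight $\theta$ when it is exposed. If $x\neq *$, its final weight is $1>\theta$, so it has been exposed. Summing over $j$ gives $\kappa=\theta\,\mathbf E|S|$.

Now condition on the history through the choice of $\gamma_j$. The same argument gives
$$\theta\cdot\mathbf E\big[|S|-j+1\mid\text{history}\big]=\Pr\big[x\in\{v_j,v_{j+1},\dots\}\mid\text{history}\big]\le1.$$
Since $|S|^2\le2\sum_{j\le|S|}(|S|-j+1)$, we obtain $\mathbf E|S|^2\le (2/\theta)\,\mathbf E|S|$. ∎

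### 3.3 Bounding the Disagreements

**Claim 3.5.** $\ \mathbf E\sum_{j\le|S|}(a_j-b_j)^2\le7wc$.

*Proof.* Let $(h,\mathcal D)$ be either $(f,\mathcal D_0)$ or $(g,\mathcal D_1)$. In both cases $h\sim\mathcal D$ is independent of $Z$. For $\vec\beta\in\{0,1\}^c$, let $S(Z,\vec\beta)$ be the exposed set when the prover's bits are $\vec\beta$. The actual set $S$ is one of these, so spreadness gives
$$\mathbf E\Big[\Lambda^{\mathcal D}_S(h)^{1/w}e^{-|S|^2/M}\Big]\le\sum_{\vec\beta}\mathbf E_Z\,\mathbf E_h\Big[\Lambda^{\mathcal D}_{S(Z,\vec\beta)}(h)^{1/w}e^{-|S(Z,\vec\beta)|^2/M}\Big]\le2^c.$$
By Jensen's inequality and Claim 3.4,
$$\mathbf E\ln\Lambda^{\mathcal D}_S(h)\le w\big(c\ln2+\mathbf E|S|^2/M\big)\le3wc.\tag{2}$$

Let $Q_j$ be the probability that $\mathrm{Ber}(a_j)$ assigns to $f(v_j)$. The chain rule gives $\prod_j2Q_j=\Lambda_S^{\mathcal D_0}(f)$. Applying Fact 2.1 at each exposure, and then (2), we get
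$$\mathbf E\sum_j2(a_j-\tfrac12)^2\le3wc.$$

Similarly, let $Q'_j$ be the probability that $\mathrm{Ber}(b_j)$ assigns to $\gamma_j$. Let $R_i$ be the conditional probability of the realised $i$-th prover bit in Step 3. The final set $F$ satisfies
$$\prod_jQ'_j\cdot\prod_{i=1}^cR_i=\mathcal D_1(F)\le2^{-|S|}\Lambda_S^{\mathcal D_1}(g),$$
because all its members agree with $g$ on $S$. Each $\mathbf E\ln(1/R_i)$ is the conditional entropy of a bit, and so is at most $\ln2$. Fact 2.1 and (2) now give
$$\mathbf E\sum_j2(b_j-\tfrac12)^2\le3wc+c\ln2\le4wc.$$
The claim follows from $(a-b)^2\le2(a-\frac12)^2+2(b-\frac12)^2$. ∎

**Proof of Theorem 3.2.** The strategy $P^*$ is a legitimate prover, so (1) gives $\mathsf{val}_V(\mathcal D_0)\ge\mathbf E[\mathsf{acc}\cdot\rho_f]$. By Claim 3.3, the triple consisting of $g$, the transcript and $\omega$ is distributed as in the reference experiment with $g\sim\mathcal D_1$ and prover $P_g$. Hence $\mathsf{val}_V(\mathcal D_1)=\mathbf E[\mathsf{acc}\cdot\rho_g]$. Using Claims 3.3–3.5 and Cauchy–Schwarz,
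$$\begin{aligned}\mathsf{val}_V(\mathcal D_1)-\mathsf{val}_V(\mathcal D_0)&\le2\Pr[x\ne*,\ f(x)\ne g(x)]\\&=2\theta\cdot\mathbf E\sum_j\mathbf 1[f(v_j)\ne\gamma_j]=2\theta\cdot\mathbf E\sum_j|a_j-b_j|\\&\le2\theta\sqrt{\kappa/\theta}\,\sqrt{7wc}=2\sqrt7\left(\frac{w^2\kappa^3c}{M}\right)^{1/4}.\end{aligned}$$
Since $2\sqrt7<6$, this proves the theorem. ∎

## 4 Verifying a Routing Network

Let $k\ge2$ be a power of two, and put $w=3k/2$ and $L=2w+k=4k$. The domain is $X=[L]\times\{0,1\}^k$. It has size $N=4k2^k=2^n$, and we identify it with $\{0,1\}^n$. We call the first coordinate the *row* and the second the *wire*.

The first $w$ rows of $f$ assign each wire $u$ an input label $\mathsf{in}_f(u)\in\{0,1\}^w$. The last $w$ rows assign it an output label $\mathsf{out}_f(u)\in\{0,1\}^w$. The middle $k$ rows set the switches: for $t\in[k]$, let
$$\pi_t(u)=u\oplus\big(f(w+t,u)\oplus f(w+t,u\oplus e_t)\big)\,e_t,$$
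where $e_t$ is the $t$-th unit vector. For every $f$, the map $\pi_t$ either fixes or swaps each pair $\{u,u\oplus e_t\}$, so it is a permutation. Let $\pi_f=\pi_k\circ\dots\circ\pi_1$. For a *key* $z\in\{0,1\}^w$, define
$$\mathcal H_z=\{f:\ \mathsf{out}_f(\pi_f(u))=\mathsf{in}_f(u)\oplus z\ \text{ for all }u\},\qquad\mathcal H=\mathcal H_0.$$
We also write $\mathcal H_z$ for the uniform distribution on this set. Under it, the input and switch rows are uniformly random, and they determine the output rows.

**Theorem 4.1** (Formal version of Theorem 1.1). *For all sufficiently large $k$ as above, the following hold.*

1. *A smooth algorithm with $O(k)$ queries always accepts $f\in\mathcal H$, and rejects with probability at least $2/3$ when $\mathsf{dist}(f,\mathcal H)\ge1/20$.*
2. *Every $(s,c)$-verifier for this promise problem, or for its complement, has $cs^7>10^{-12}\,2^k/k^2=\Omega(2^n/n^3)$.*

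### 4.1 Following a Wire

**Lemma 4.2.** *There is a smooth algorithm $\mathsf{Path}$ with $q=16k$ queries that outputs $\mathsf{in}_f(u)\oplus\mathsf{out}_f(\pi_f(u))$ for a uniformly random wire $u$.*

*Proof.* Follow $u$ through rows $1,\dots,L$, making two queries in each row. In a switch row, read the two bits of the current switch. In a label row, read the current wire twice.

We pad this pass to make the rows uniform as well. Choose $r\in[L]$ uniformly. Before the pass, query two random wires in each of rows $r,\dots,L$. After it, do the same in rows $1,\dots,r-1$.

There are $4L=16k$ queries. The $j$-th lies in row $r+\lfloor(j-1)/2\rfloor$ modulo $L$, which is uniform. Given $r$, its wire is either freshly random or the image of $u$ under a permutation determined by $f$. In both cases the wire is uniform. ∎

### 4.2 Random Networks Are Spread

We need the next two lemmas for networks of any depth $\ell\le k$. Such a network has $M=2^\ell$ wires, $\ell$ switch rows, and labels of the same width $w$. Let $\mathcal H_z^{(\ell)}$ denote the corresponding distribution.

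**Lemma 4.3.** *Let $\pi$ be the permutation computed by a depth-$\ell$ network with uniformly random switch rows. For all sets of wires $T,T'$, we have $\Pr[\pi(T)\subseteq T']\le(|T'|/M)^{|T|}$.*

*Proof.* For a function $\varphi\ge0$ on wires, let $A_t\varphi(u)=\frac12(\varphi(u)+\varphi(u\oplus e_t))$. For every set $T$,
$$\mathbf E\prod_{u\in T}\varphi(\pi_t(u))\le\prod_{u\in T}A_t\varphi(u).$$
Indeed, the switches are independent and fair. A switch with one wire in $T$ contributes the same factor to both sides. A switch with both wires $u,u'$ in $T$ contributes $\varphi(u)\varphi(u')$ on the left and $\frac14(\varphi(u)+\varphi(u'))^2$ on the right.

Apply this inequality to layers $\ell,\ell-1,\dots,1$, each time conditioning on the earlier layers, starting with $\varphi=\mathbf 1_{T'}$. The function $A_1\cdots A_\ell\mathbf 1_{T'}$ is the constant $|T'|/M$. ∎

**Lemma 4.4.** *The distribution $\mathcal H^{(\ell)}_z$ is $(2^\ell,w)$-spread.*

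*Proof.* Write $\mathcal D=\mathcal H_z^{(\ell)}$ and $\Lambda=\Lambda^{\mathcal D}$. Fix $S$, and let $S'$ be $S$ together with all positions in the switch rows. Under $\mathcal U$, the ratio $\Lambda_S$ is the conditional expectation of $\Lambda_{S'}$ given $f|_S$. By Jensen's inequality,
$$\mathbf E_{\mathcal D}\big[\Lambda_S^{1/w}\big]=\mathbf E_{\mathcal U}\big[\Lambda_S^{1+1/w}\big]\le\mathbf E_{\mathcal U}\big[\Lambda_{S'}^{1+1/w}\big]=\mathbf E_{\mathcal D}\big[\Lambda_{S'}^{1/w}\big].$$

Given the switch rows, the label positions form independent pairs, each consisting of an input bit and the output bit it determines. Each bit is individually uniform. On the support of $\mathcal D$, the ratio $\Lambda_{S'}$ therefore equals $2$ raised to the number of pairs contained in $S$.

Let $I$ and $O$ be the sets of wires whose input and output labels, respectively, meet $S$. Put $Y=|\{u\in I:\pi(u)\in O\}|$. At most $wY$ pairs lie in $S$, so Lemma 4.3 gives
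$$\mathbf E_{\mathcal D}\big[\Lambda_{S'}^{1/w}\big]\le\mathbf E\,2^Y=\sum_{T\subseteq I}\Pr[\pi(T)\subseteq O]\le\Big(1+\frac{|O|}M\Big)^{|I|}\le e^{|S|^2/M}.\qquad∎$$

### 4.3 From One Example to Many

**Lemma 4.5.** *If $cs^7\le10^{-12}\,2^k/k^2$, then every $(s,c)$-verifier $V$ and every key $z$ satisfy $|\mathsf{val}_V(\mathcal H_z)-\mathsf{val}_V(\mathcal U)|\le1/10$.*

*Proof.* Choose $G=2^d$ with $10s^2\le G<20s^2$. The hypothesis ensures $d<k$. The first $d$ switch rows are uniform under both distributions, so it suffices to prove the bound for each fixing of them. Fix them, and let $\sigma=\pi_d\circ\dots\circ\pi_1$.

The remaining layers preserve the first $d$ bits of a wire. For $i\in\{0,1\}^d$, let $X_i$ consist of:

- the input positions on wires $u$ for which $\sigma(u)$ has prefix $i$; and
- the positions in the remaining switch rows and the output rows whose wire has prefix $i$.

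These sets partition the unfixed positions, and $|X_i|\le N/G$. Under $\mathcal H_z$, the restrictions $f|_{X_i}$ are independent, and each is a copy of $\mathcal H_z^{(k-d)}$ after renaming positions. Under $\mathcal U$ they are independent and uniform. By Lemma 4.4, both laws on $X_i$ are $(2^k/G,w)$-spread.

We change these laws one piece at a time. For the step that changes $X_i$, fix $f$ outside $X_i$. Let $\kappa\le s/G$ be the probability that exactly one of the $s$ examples lies in $X_i$. Define a $\kappa$-verifier $V'$ on the domain $X_i$ as follows.

- If $V'$ receives an example, it places that example in a random slot, draws the other $s-1$ points uniformly outside $X_i$, and runs $V$.
- Otherwise it draws $s$ points conditioned on the number in $X_i$ being different from one. It runs $V$ if none lies in $X_i$, and rejects if at least two do.

All labels outside $X_i$ are fixed, so $V'$ knows them. For every $f$ consistent with the fixing,
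$$0\le\mathsf{val}_V(f)-\mathsf{val}_{V'}(f|_{X_i})\le\Pr[\text{at least two examples lie in }X_i]\le\frac{s^2}{2G^2}.$$
Apply Theorem 3.2 to $V'$, average over the fixing, and sum over the $G$ steps. The total change is at most
$$\frac{s^2}{2G}+6G\left(\frac{w^2(s/G)^3c}{2^k/G}\right)^{1/4}=\frac{s^2}{2G}+6\left(\frac{w^2s^3cG^2}{2^k}\right)^{1/4}\le\frac1{20}+6\left(\frac{900k^2cs^7}{2^k}\right)^{1/4}\le\frac1{10}.\qquad∎$$

**Proof of Theorem 4.1.** The tester runs $\mathsf{Path}$ independently $22$ times and accepts if every output is zero. It is smooth and always accepts members of $\mathcal H$.

Suppose one run has nonzero output with probability $p$. Correcting the output labels of the offending wires yields a member of $\mathcal H$, so $\mathsf{dist}(f,\mathcal H)\le p$. A function that is $1/20$-far is therefore accepted with probability at most $(19/20)^{22}<1/3$.

For the second part, $|\mathcal H|=2^{5N/8}$, and a Hamming ball of radius $N/20$ has at most $2^{0.29N}$ points. A uniformly random function is thus $1/20$-far from $\mathcal H$ with probability $1-o(1)$. A verifier for either problem must then have $|\mathsf{val}_V(\mathcal H)-\mathsf{val}_V(\mathcal U)|\ge1/3-o(1)$. Lemma 4.5 gives the bound. ∎

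## 5 PAC-Verification with Black-Box Access to the Class

A *keyed class* is a set $\mathcal C=\{h_z:z\in\{0,1\}^w\}$ with $h_z\in\mathcal H_z$ for every $z$. A *black-box* algorithm accesses it through evaluations $(z,x)\mapsto h_z(x)$, and must work for every keyed class. It may output a key $z$, meaning $h_z$, or the truth table of an arbitrary function. Provers know both $f$ and $\mathcal C$.

Keep $q=16k$, and put $\eta=1/(40q)$.

**Theorem 5.1** (Formal version of Theorem 1.2). *For all sufficiently large $k$ as in Section 4, the following hold.*

1. *Keyed classes have a smooth, proper, black-box $(10q,0)$-learner with $q$ queries and no evaluations. They also have a smooth, improper, black-box $(1,\frac12-\eta)$-learner with $O(k^2)$ queries and evaluations.*
2. *Let $\alpha\ge1$ and $\varepsilon\le\frac12-\eta$. Every black-box $(\alpha,\varepsilon)$-PAC-verifier for keyed classes with $s$ examples, $c$ prover bits and $t$ evaluations satisfies*
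$$t+1>2^w/10\qquad\text{or}\qquad cs^7>10^{-12}\,2^k/k^2.$$

**Claim 5.2.** *For every key $z$ and every fixed function $h$, we have $\Pr_{f\sim\mathcal H_z}[\mathsf{dist}(f,h)\le\frac12-\eta]\le e^{-\eta^2N}$.*

*Proof.* Reveal the bits of the switch rows, and then the input bits, one at a time. A switch-row bit contributes $0$ or $1$ disagreements with $h$, with conditional mean $1/2$. An input bit, together with the output bit it determines, contributes between $0$ and $2$, with conditional mean $1$. The squared lengths of these ranges sum to at most $2N$. The Azuma–Hoeffding inequality gives the claim. ∎

**Proof of Theorem 5.1.**

*The learners.* On input $h_z$, the algorithm $\mathsf{Path}$ always outputs $z$. By smoothness, this run queries a point where $f$ and $h_z$ differ with probability at most $q\cdot\mathsf{dist}(f,h_z)$. Hence
$$\Pr[\mathsf{Path}^f=z]\ge1-q\cdot\mathsf{dist}(f,h_z).\tag{3}$$
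The first learner outputs the key returned by $\mathsf{Path}$. If $\mathsf{dist}(f,\mathcal C)\le1/(10q)$, this key is optimal with probability at least $9/10$. Otherwise every hypothesis is $(10q,0)$-good.

The second learner also obtains a key $z$ from $\mathsf{Path}$. Using $O(1/\eta^2)$ uniform queries, it estimates the errors of $h_z$ and of the two constant functions to within $\eta/2$, with probability at least $19/20$. It outputs the one with the smallest estimate. The error is then at most $\min\{\frac12,\mathsf{dist}(f,h_z)\}+\eta$. If $\mathsf{dist}(f,\mathcal C)\ge2\eta$, this is $(1,\frac12-\eta)$-good. Otherwise (3) shows that $z$ is optimal with probability at least $19/20$, in which case the output is again good.

*The lower bound.* Suppose a verifier $V$ violates both inequalities, and fix any keyed class $\mathcal C$. Say that a run *touches* $z$ if it evaluates $h_z$ or outputs the key $z$.

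Run $V^{\mathcal C}$ on $f\sim\mathcal U$ with its honest prover. It outputs a hypothesis with probability at least $9/10$. It touches at most $t+1\le2^w/10$ keys, so some key $z$ is touched with probability at most $1/10$.

Let $V_z$ be the $(s,c)$-verifier that simulates $V^{\mathcal C}$ and accepts if the run outputs a hypothesis without touching $z$. Then $\mathsf{val}_{V_z}(\mathcal U)\ge8/10$, and Lemma 4.5 gives $\mathsf{val}_{V_z}(\mathcal H_z)\ge7/10$.

Now draw $f\sim\mathcal H_z$. Let $\mathcal C_f$ be the keyed class obtained from $\mathcal C$ by replacing $h_z$ with $f$, and use the optimal prover for $V_z$ on $f$. Whenever $V_z$ accepts, the runs of $V^{\mathcal C}$ and $V^{\mathcal C_f}$ coincide and output the same function.

For each fixing of its coins, $V^{\mathcal C}$ has at most $2^c(2N)^s$ possible outputs, and this list does not depend on $f$. Our assumption gives $c+s(n+1)=o(2^k/k)$, whereas $\eta^2N=\Theta(2^k/k)$. By Claim 5.2 and a union bound, with probability $1-o(1)$ every function on the list has error greater than $\frac12-\eta$.

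For some $f$, therefore, $V^{\mathcal C_f}$ outputs a hypothesis of error greater than $\varepsilon$ with probability at least $7/10-o(1)$. Since $\mathsf{dist}(f,\mathcal C_f)=0$, this contradicts soundness. ∎

## 6 Transformation From Adaptive Queries to Random Examples

Let $A$ make at most $q$ queries to a domain of size $N$. Repeated queries are answered from memory, so we assume that its queries are distinct. A *stateful oracle* answers each query with a bit that may depend on all queries so far. The *steering number* of $A$ is
$$B=N\cdot\max_{x}\ \max_{\text{stateful }\mathcal O}\ \Pr[A^{\mathcal O}\text{ queries }x].$$
We assume $B>0$, since otherwise $A$ makes no queries.

**Theorem 6.1** (Formal version of Theorem 1.3). *For $\delta\in(0,1)$ and $s=\lceil B/\delta\rceil$, there is an $(s,qs)$-verifier, with no bound on running time, such that for every $f$:*

- ***Completeness:*** *with a truthful prover, its output is distributed as that of $A^f$.*
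- ***Soundness:*** *for every prover and every set $\mathcal Y$ of outputs of $A$, it outputs an element of $\mathcal Y$ with probability at most $\Pr[A^f\in\mathcal Y]+\delta$.*

*If $A$ is smooth, then $B\le q2^q$. If it is also non-adaptive, then $B\le q$.*

*Proof.* Describe $A$ by the conditional law of its next action, either a query or a final output, given the sequence $\tau$ of earlier queries and answers. This law does not depend on the oracle.

Let $W_\tau(x)$ be the maximum, over stateful oracles, of the conditional probability given $\tau$ that $x$ is queried at some time, past or future. It has the following properties.

- When $A$ acts next, $W_\tau(x)$ is the expectation of $W_{\tau'}(x)$ over the resulting sequence $\tau'$.
- When the oracle acts next, $W_{\tau b}(x)\le W_\tau(x)$ for each answer $b$.
- $W_\emptyset(x)\le B/N$, and $W_\tau(x)=1$ if $x$ occurs in $\tau$.

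A *plain run* executes $A$ and lets the prover answer its queries. A *trap run* takes a fresh example $(x,f(x))$ and proceeds as follows.

1. Start with probability $NW_\emptyset(x)/B$, and otherwise end the run.
2. When $A$ is to act at $\tau$, move to $\tau'$ with probability $\Pr[\tau'\mid\tau]\,W_{\tau'}(x)/W_\tau(x)$. Send a query to the prover exactly as in a plain run. An output ends the run.
3. When the prover answers $b$ at $\tau$, reject if the query was $x$ and $b\ne f(x)$. Otherwise continue with probability $W_{\tau b}(x)/W_\tau(x)$, and end the run with the remaining probability.

The verifier chooses $J\in[s]$ uniformly and privately. It performs $J-1$ trap runs and then one plain run. Unless it has rejected, it returns the output of the plain run.

**Completeness.** A truthful prover is never rejected, and the plain run is an execution of $A^f$.

**Soundness.** Fix a deterministic prover and a transcript of $j-1$ trap runs without rejection. Consider the sequences $\tau$ at which this prover would tell its first lie in run $j$. Each ends with a query $x_\tau$, and no run reaches two of them. Let $p(\tau)$ be the probability that a plain run reaches $\tau$.

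For $p(\tau)>0$, the ratios in Steps 2 and 3 telescope. A trap run therefore has example $x_\tau$ and reaches $\tau$ with probability
$$\frac1N\cdot\frac{NW_\emptyset(x_\tau)}B\cdot p(\tau)\cdot\frac{W_\tau(x_\tau)}{W_\emptyset(x_\tau)}=\frac{p(\tau)}B,$$
and in that event it rejects. So the probability of a lie in a plain $j$-th run is at most $B$ times the probability of rejection in a $j$-th trap run.

Let $r_j$ be the probability that a sequence of $s$ trap runs first rejects in run $j$. The probability that the prover survives the traps and then lies in the plain run is at most $\frac1s\sum_jBr_j\le B/s\le\delta$. A plain run without a lie agrees with the execution of $A^f$ on the same coins, which proves soundness.

**Parameters.** There are at most $s$ runs, each using at most one example and $q$ prover bits.

Suppose $A$ is smooth. Then $\Pr[A^f\text{ queries }x]\le q/N$ for all $f$ and $x$. If $A$ is non-adaptive, the oracle has no effect on the queries, so $B\le q$. In general, for any fixed coins of $A$, a uniformly random $f$ agrees with all the answers of a given stateful oracle with probability at least $2^{-q}$. Hence
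$$\Pr[A^{\mathcal O}\text{ queries }x]\le2^q\,\mathbf E_{f\sim\mathcal U}\Pr[A^f\text{ queries }x]\le q2^q/N.\qquad∎$$
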